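# Hub Synthesis From a Partial Crawl

Claude

*Autonomous unpublished manuscript*

*By indirections find directions out.*
— William Shakespeare, *Hamlet*, Act ii. Sc. 1.

## Abstract

In the web search model of Achlioptas, Fiat, Karlin and McSherry, a query is answered by synthesizing a hub: a linear combination of pages whose hub topic is the topic of the query. Their algorithm reads all $n$ pages. We ask how many must be read by a crawler that sees the text and outgoing links of a page, but not its incoming links.

We consider Poisson webs with bounded expected degrees and page lengths, a fixed number $k$ of concepts, and well-conditioned versions of the original rank assumptions. Queries have sufficiently large constant length. In the worst case over such webs the question has two answers. A hub that is accurate with any fixed high probability takes $\Theta(\sqrt n)$ fetches. A hub whose expected error is small takes $\Theta(n^{2/3})$. The upper bounds hold for every fixed $k$, and the lower bounds hold for adaptive crawlers already at $k=4$. The gap arises because $1/z$ can be approximated by polynomials on a slit annulus but not on a circle.

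## 1. Introduction

Building on Kleinberg's hubs and authorities [13], Achlioptas, Fiat, Karlin and McSherry [1] proposed a model in which links, text and queries all come from one latent space. Each page is a hub on one topic and an authority on another. A query is written in the language of hubs, whereas the text of a page mixes the two languages. Their algorithm *SP* undoes this mixing by finding a combination of pages that is a pure hub on the topic of the query. The links of this synthetic hub give the ranking.

To find the combination, *SP* decomposes the link and term matrices of the entire web. Yet the hub is the solution of only $2k$ linear equations, where $k$ is the number of concepts. This suggests the question of the present paper:

> How much of the web has to be crawled before a hub can be synthesized?

The difficulty is that links can be followed in one direction only. The authority topic of a page is reflected in the links that enter it, and fetching the page does not reveal them. A crawler learns about incoming links only when its explorations happen to meet.

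### 1.1. Overview and Discussion

We work with sparse, well-conditioned instances of the model, defined in Section 2. The number of concepts and the accuracy are fixed while $n$ grows. We prove the following.

1. **Accuracy with high probability.** For any fixed $\varepsilon,\delta>0$, a crawl of $O(\sqrt n)$ pages gives a hub of relative error $\varepsilon$ with probability $1-\delta$. For small $\varepsilon$ and $\delta$ this is optimal (Theorem 3.1).
2. **Accuracy in expectation.** A crawl of $O((n/\varepsilon)^{2/3})$ pages gives expected error $\varepsilon$. Any crawler with $o(n^{2/3})$ fetches has expected error at least $1/5$ on some instance (Theorem 3.2).

The exponents do not depend on $k$. A pattern of links with $s$ sources takes about $n^{1-1/s}$ fetches to find, and one might expect richer models to require patterns with more sources. It turns out that three sources always suffice, and that two suffice for an algorithm that may guess.

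The $\sqrt n$ algorithm also succeeds *without learning the model*. On our hard instances, what it sees is asymptotically independent of two eigenvalues of the link matrix, although the correct hub depends on them. It guesses a sector of the complex plane that contains no eigenvalue, and applies a polynomial that works for every spectrum avoiding that sector. A wrong guess is rare but can be very costly. Theorem 3.2 shows that, below $n^{2/3}$ fetches, such costly errors cannot be avoided.

### 1.2. Additional Related Work

The guarantee in [1] uses the whole web and requires the $k$-th singular value of the expected link matrix to be $\omega(\sqrt n)$. In our setting that singular value is bounded. We know of no earlier bounds on the crawl needed for hub synthesis. Crawling bounds for PageRank, which involves no text or latent topics, appear in [4].

The closest work concerns testing directed graphs through outgoing edges, a model due to Bender and Ron [2]. Hellweg and Sohler [10] test for a subgraph with $s$ source components using $O(n^{1-1/s})$ queries, and prove that $n^{2/3}$ is necessary for 3-stars. Peng and Wang [15] prove the lower bound for all $s$. Czumaj, Peng and Sohler [6] simulate any constant-query tester that uses incoming edges, with an exponent that tends to 1 as the tester grows. We take the idea of counting sources from this work. Our task is to determine how many sources hub synthesis needs. Our lower bounds must also cover algorithms that output a good hub without distinguishing between instances.

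Collisions of walks go back to Goldreich and Ron [8]. Kapralov, Kochetkova and Wrzos-Kaminska [12] combine them with matrix polynomials to cluster undirected graphs. Estimating latent structure from subgraph counts and self-avoiding paths is standard [3, 14]. Our linear algebra draws on the Hautus observability test [9] and on spectral learning from products of operators [11].

Polynomials that equal 1 at the origin and are small on a spectrum are the basis of transpose-free linear solvers [7]. Chen, Epperly, Mahoney, Meyer and Urschel [5] determine their degree when the spectrum avoids a sector, and discuss the obstruction when it surrounds the origin. The same dichotomy underlies our two exponents. Here, however, the sector must be drawn at random, because the crawler cannot locate the spectrum.

### 1.3. Organization of the Paper

Section 2 defines the problem. Section 3 gives the algorithms and the main theorems. Section 4 discusses limitations and extensions. Appendix A proves the upper bounds and Appendix B the lower bounds.

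## 2. The Model

### 2.1. Links, Terms and Queries

There are $n$ pages, $\ell$ terms and $k$ concepts. The rows of $H,A\in\mathbb R^{n\times k}$ are the hub and authority topics of the pages. The rows of $S_H,S_A\in\mathbb R^{\ell\times k}$ describe how each term is used in hub text and in authority text. All four matrices are nonnegative. The expected link and term matrices are

$$W=\tfrac1n HA^T,\qquad S=HS_H^T+AS_A^T .$$

The factor $1/n$ only rescales $A$ and $S_A$ relative to [1]. A searcher with a nonzero topic $v\ge0$ has expected query $q=S_Hv$, of expected length $\|q\|_1$. The actual links $\widehat W$, text $\widehat S$ and query $\widehat q$ have independent Poisson entries with these means.

For $B\ge1$, call the model **$(k,B)$-regular** if

- **(R1)** the entries of $H,A$ and the column sums of $S_H,S_A$ are at most $B$;
- **(R2)** $\sigma_{2k}([H|A])\ge\sqrt n/B$;
- **(R3)** $\sigma_k(S_H)\ge 1/B$.

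Here $\sigma_i$ is the $i$-th largest singular value. Condition (R1) bounds expected degrees and page lengths. Conditions (R2) and (R3) quantify the assumption in [1] that $[W^T|S]$ has rank $2k$. We make no assumption on $\ell$ or on the rank of $S_A$.

### 2.2. Crawlers and the Correct Answer

To *fetch* page $p$ is to read row $p$ of $\widehat W$ and of $\widehat S$. A *crawler* knows $n,\ell,k,B$ and $\widehat q$. It fetches any pages it likes, adaptively and possibly at random, and outputs weights $u\in\mathbb R^n$. This combination of pages has hub topic $H^Tu$, and we define

$$\operatorname{err}(u)=\|H^Tu-v\|/\|v\| .$$

The correct answer to the query is the authority vector $Av$. The expected links of the synthesized hub, scaled by $n$, are $AH^Tu$. By (R1) and (R2), their relative distance from $Av$ is within a factor $\sqrt kB^2$ of $\operatorname{err}(u)$, in both directions.

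## 3. The Algorithms

### 3.1. Notation and Linear Algebra Facts

Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Put $T=S/\sqrt n$, and let $\mathcal X$ be the $2k$-dimensional column space of $[H|A]$. It contains the columns of $W$, $W^T$ and $T$. Define

$$\Phi=[\,T\,|\,W^TT\,|\cdots|\,(W^T)^{2k-1}T\,],\qquad \Psi=[\,\Phi\,|\,W\Phi\,].$$

A *word* $w$ of length $m\ge0$ is a product of $m$ factors, each $W$ or $W^T$. It defines an oriented path on the positions $0,\dots,m$. The $t$-th arc is $t-1\to t$ if the $t$-th factor is $W$, and $t\to t-1$ otherwise. A *source* is a position that no arc enters. For example, $W^a(W^T)^b$ has at most two sources.

Both algorithms make each page a *seed* independently with probability $\rho$. For a sequence $\pi=(p_0,\dots,p_m)$ of distinct pages, let

$$X_\pi=\prod_{\text{arcs }t\to t'}\widehat W[p_t,p_{t'}]\ \prod_{\text{sources }t}\frac{\mathbf 1[p_t\text{ is a seed}]}{\rho},\qquad \widehat w[p,p']=\sum_{\pi:\ p_0=p,\ p_m=p'}X_\pi .$$

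If $X_\pi\neq0$, every page of $\pi$ can be reached from a seed by at most $m$ links. A crawl to depth $m$ therefore determines $\widehat w$.

Split the term occurrences of each page into two halves by fair coins, and double the counts. This gives independent matrices $\widehat S',\widehat S''$ with mean $S$. The *empirical version* of $T^TwT$ is $\frac1n\widehat S'^T\widehat w\,\widehat S''$.

Finally, for a finite family $c=(c_{ab})$ of vectors in $\mathbb R^\ell$, define an ideal combination and its computable counterpart:

$$x(c)=\sum_{a,b}W^a(W^T)^bTc_{ab},\qquad \operatorname{hub}(c)=\frac1n\sum_{a,b}\widehat{W^a(W^T)^b}\;\widehat S\,c_{ab}.$$

### 3.2. An Easy Special Case and Intuition

Suppose that hub text is marked, so that the crawler sees a sample of $S_0=HS_H^T$. Solve $\frac1nS_0^TS_0c=q$ and take $u=S_0c/n$. Then $S_HH^Tu=S_Hv$, so $H^Tu=v$. Everything here is an average over single pages, and no links are needed.

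In general we follow *SP* and look for the vector $x^*\in\mathcal X$ with

$$H^Tx^*/\sqrt n=v,\qquad A^Tx^*=0 .$$

By (R2) it exists, it is unique, and $\|x^*\|\le B\|v\|$. It satisfies $Wx^*=0$ and $T^Tx^*=q$.

With $N=\rho n$ seeds, a word with $s$ sources is seen about $N^s/n^{s-1}$ times. So $\sqrt n$ seeds allow two sources, which is enough to impose $T^Tx=q$ and $T^TW^ax=0$ for $a\geq1$. These equations determine $x^*$ only up to the subspace

$$\mathcal K=\{x\in\mathcal X:\ T^TW^ax=0\text{ for all }a\ge0\}.$$

The key observation is that $W$ is invertible on $\mathcal K$, while $Wx^*=0$. Let $Q$ be a polynomial with $Q(0)=1$ that is small on the spectrum of $W|_{\mathcal K}$. Then $Q(W)$ removes the error and preserves $x^*$. Applying it to $\Phi z$ still uses only two sources.

The crawler does not know that spectrum. But it has at most $k$ points, so a thin random sector is likely to miss it, and Runge's theorem then supplies $Q$. With three sources there is no need to guess, because $\|Wx\|^2$ can be measured directly.

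### 3.3. The Algorithms *Guess* and *Solve*

Each algorithm first crawls from the seeds to the depth of the longest word it uses. The crawl does not depend on the query. If it would exceed $C\rho n$ fetches, for a suitable constant $C$, the algorithm stops and outputs $0$.

***Guess*** uses real polynomials $Q_1,\dots,Q_J$ and a number $\tau>0$. They depend only on $k,B,\varepsilon,\delta$ and are specified in Appendix A.3.

1. Form the empirical version of $G=\Phi^T\Phi$, block by block. Let $\widehat G$ be the positive semidefinite matrix nearest to it in Frobenius norm.
2. Compute $\widehat z=(\widehat G+\tau I)^{-1}(\widehat q,0,\dots,0)$, with blocks $\widehat z_0,\dots,\widehat z_{2k-1}\in\mathbb R^\ell$.
3. Choose $j$ uniformly at random, and write $Q_j(t)=\sum_a\alpha_at^a$.
4. Output $\operatorname{hub}(\widehat c)$, where $\widehat c_{ab}=\alpha_a\widehat z_b$.

***Solve*** uses two numbers $r,\nu>0$ that depend only on $k,B$ and are specified in Appendix A.4.

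1. Form the empirical version of $D=T^T\Psi$, and project it onto the Frobenius ball of radius $r$ to get $\widehat D$.
2. Form the empirical version of $E=\Psi^TW^TW\Psi$, and symmetrize it to get $\widehat E$.
3. With $\psi(t)=t/\max(t^2,\nu^2)$, compute $\widehat c=\psi(\widehat D^T\widehat D+\widehat E)\,\widehat D^T\widehat q$. Its blocks are indexed by $a\in\{0,1\}$ and $0\le b<2k$, like those of $\Psi$.
4. Output $\operatorname{hub}(\widehat c)$.

### 3.4. The Main Theorems

**Theorem 3.1 (accuracy with high probability).**

*(a) For all $k,B,\varepsilon,\delta$ there is a constant $C$ with the following property. On every $(k,B)$-regular model with $n\ge C$, and for every topic with $\|q\|_1\ge C$, Guess makes at most $C\sqrt n$ fetches and*

$$\Pr[\operatorname{err}(u)\le\varepsilon]\ge1-\delta .$$

*(b) There is an absolute constant $c_0>0$ with the following property. For every $d\ge1$ there is a $B$ such that, for every $n$ divisible by $128$, every crawler with at most $c_0\sqrt n$ fetches has*

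$$\Pr[\operatorname{err}(u)<1/5]\le 3/5$$

*on some $(4,B)$-regular model and some topic. Every page of this model has expected out-degree $d$, and the expected query length may be prescribed arbitrarily.*

**Theorem 3.2 (accuracy in expectation).**

*(a) For all $k,B$ there is a constant $C$ with the following property. Let $1\le N\le n$ and $\rho=N/n$. On every $(k,B)$-regular model, and for every topic with $\|q\|_1\ge1$, Solve makes at most $CN$ fetches and*

$$\mathbf E\operatorname{err}(u)\le C\left(\frac{n}{N^{3/2}}+\frac1{\sqrt{\|q\|_1}}\right),\qquad \mathbf E\|u\|_1\le C\|v\| .$$

*(b) In the setting of Theorem 3.1(b), every crawler with at most $c_0n^{2/3}$ fetches has $\mathbf E\operatorname{err}(u)\ge1/5$ on some such model and topic.*

The lower bounds hold even if the crawler is given $q$ exactly and may put weight on pages it has not fetched.

## 4. Discussion and Extensions

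### 4.1. Limitations of the Results

1. The constants grow rapidly with $k$, and those of *Guess* also with $1/\delta$. The bounds are tight only in their dependence on $n$.
2. The lower bounds are worst-case. If $[S_H|S_A]$ is well conditioned and has rank $2k$, one may take $\Psi=T$ in *Solve*. Only the words $I$ and $W^TW$ then occur. Each has one source, so constantly many fetches suffice.
3. Condition (R1) excludes pages of unbounded expected in-degree. Condition (R3) requires the concepts to be distinguishable by reasonably frequent terms.
4. The guarantee concerns the expected links of the hub. It does not give accurate scores for individual pages that the crawl never reached.

### 4.2. Using the Actual Links of the Hub

The actual links do estimate aggregate authority. Crawl one level deeper, and replace each word $w$ in $\operatorname{hub}(\widehat c)$ by $W^Tw$. The resulting vector $\widehat a$ counts the further links that leave the pages of the hub. These words still have at most two sources.

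Fix $f\in[0,1]^n$ in advance, and apply the proof of Claim A.2(ii) to these words, with $f$ in place of $H$. Under the conditions of Theorem 3.1(a), with a larger $C$, we get

$$|f^T\widehat a-\tfrac1nf^TAv|\le\varepsilon\|v\|$$

with probability $1-\delta$. So $O(\sqrt n)$ fetches estimate the average authority of any fixed set of $\Omega(n)$ pages.

### 4.3. If Incoming Links Are Visible

Suppose that a fetch also returns incoming links. In the definition of $X_\pi$, require only $p_0$ to be a seed, and explore in both directions. The proof of Claim A.1 then applies with $s=1$ to every word, and the term $n/N^{3/2}$ in Theorem 3.2(a) becomes $N^{-1/2}$. Thus $O(\varepsilon^{-2})$ fetches suffice. The dependence on $n$ in both theorems is entirely due to the direction of links.

## References

[1] D. Achlioptas, A. Fiat, A. R. Karlin, and F. McSherry. Web search via hub synthesis. In *FOCS*, pages 500–509, 2001.

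[2] M. A. Bender and D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms*, 20, 2002.

[3] P. J. Bickel, A. Chen, and E. Levina. The method of moments and degree distributions for network models. *Annals of Statistics*, 39, 2011.

[4] M. Bressan, E. Peserico, and L. Pretto. The power of local information in PageRank. arXiv:1604.00202.

[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.

[6] A. Czumaj, P. Peng, and C. Sohler. Relating two property testing models for bounded degree directed graphs. In *STOC*, 2016.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[8] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

[9] M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 31, 1969.

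[10] F. Hellweg and C. Sohler. Property testing in sparse directed graphs: strong connectivity and subgraph-freeness. In *ESA*, 2012.

[11] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78, 2012.

[12] M. Kapralov, E. Kochetkova, and W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.

[13] J. M. Kleinberg. Authoritative sources in a hyperlinked environment. *Journal of the ACM*, 46(5):604–632, 1999.

[14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. In *STOC*, 2014.

[15] P. Peng and Y. Wang. An optimal separation between two property testing models for bounded degree directed graphs. arXiv:2305.13089.

[16] W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

## A. Appendix: Proof of the Upper Bounds

We first bound the sampling error, then establish the linear algebra, and finally combine the two. The letter $C$ denotes constants that depend only on $k,B$, on the lengths of the words involved and, for *Guess*, on $\varepsilon,\delta$.

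By (R1), the entries of $W$ are at most $C/n$. Also $\|W\|\le kB^2$ and $\|T\|_F\le C$, and each row of $\widehat S,\widehat S',\widehat S''$ has expected squared norm at most $C$. Since $\|q\|\le\|q\|_1\le C\|v\|$, for $\|q\|_1\ge1$ we have

$$\mathbf E\|\widehat q-q\|\le\|q\|_1^{1/2}\le C\|v\|\,\|q\|_1^{-1/2},\qquad \mathbf E\|\widehat q\|\le C\|v\|. \tag{1}$$

### A.1. Sampling

**Claim A.1.** *Let $F,F'$ be random matrices with $n$ rows. Suppose that all their rows are independent of each other and of the links and seeds, and have expected squared norm at most $C$. If the word $w$ has $s$ sources, then*

$$\mathbf E\left\|\tfrac1nF^T\widehat wF'-\tfrac1n(\mathbf EF)^Tw\,(\mathbf EF')\right\|_F^2\le\frac{C}{n\rho^s}.$$

*Proof.* The estimator is $\frac1n\sum_\pi Y_\pi$, where $Y_\pi=X_\pi F_{p_0}F'^T_{p_m}$ and rows are written as column vectors. Its mean differs from the target only by the sequences that repeat a page. There are $O(n^m)$ of these, each contributing $O(n^{-m-1})$. The bias is therefore $O(1/n)$.

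If $\pi$ and $\pi'$ share no page, then $Y_\pi$ and $Y_{\pi'}$ are independent. Otherwise their covariance, in the Frobenius inner product, is at most $C\,\mathbf E[X_\pi X_{\pi'}]$ in absolute value. This follows from Cauchy–Schwarz and $\mathbf EX_\pi\mathbf EX_{\pi'}\le\mathbf E[X_\pi X_{\pi'}]$.

Fix one of the boundedly many ways in which $\pi$ and $\pi'$ can overlap. Suppose that together they use $n_0$ pages and $n_1$ distinct ordered pairs. Their union is connected, so $n_0\le n_1+1$. Each ordered pair is used at most twice, and the first two moments of its entry in $\widehat W$ are $O(1/n)$. At least $s$ distinct pages must be seeds. Hence $\mathbf E[X_\pi X_{\pi'}]\le Cn^{-n_1}\rho^{-s}$, and this overlap contributes at most $Cn^{-2}n^{n_0-n_1}\rho^{-s}\le C/(n\rho^s)$ to the variance. □

**Claim A.2.**

*(i) A crawl to bounded depth exceeds $C\rho n$ fetches with probability at most $C/(\rho n)$.*

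*(ii) Fix a bounded range for the indices $a,b$. There is a random variable $\xi$, determined by the crawl, with $\mathbf E\xi\le C(n\rho^2)^{-1/2}$, such that for all coefficient families $\widehat c$ and $c$,*

$$\|H^T\operatorname{hub}(\widehat c)-H^Tx(c)/\sqrt n\|\le\xi\|\widehat c\|+C\|\widehat c-c\| .$$

*Proof.* A crawl to depth $m$ fetches at most $\rho\sum_{a\le m}\mathbf 1^T\widehat{W^a}\mathbf 1$ pages. Claim A.1 with $s=1$ and Markov's inequality give (i).

For (ii), write $H^Tx(c)/\sqrt n=Zc$ and $H^T\operatorname{hub}(c)=\widehat Zc$. The blocks of $Z$ are $\frac1nH^TwS$ and those of $\widehat Z$ are $\frac1nH^T\widehat w\widehat S$, for $w=W^a(W^T)^b$. We have $\|Z\|\le C$. Take $\xi=\|\widehat Z-Z\|_F$ and apply Claim A.1. □

Part (ii) holds for all $\widehat c$ at once, so the same crawl may be used to choose $\widehat c$.

### A.2. Linear Algebra

**Claim A.3.** *There is $\gamma=\gamma(k,B)\in(0,1]$ such that $\gamma\|x\|\le\|Wx\|+\|T^Tx\|$ for all $x$ in the complex span of $\mathcal X$.*

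*Proof.* Put $x_H=H^Tx/\sqrt n$ and $x_A=A^Tx/\sqrt n$. By (R2), $\|x\|\le B(\|x_H\|+\|x_A\|)$. Since $Wx=Hx_A/\sqrt n$, (R2) also gives $\|x_A\|\le B\|Wx\|$. Since $T^Tx=S_Hx_H+S_Ax_A$, (R3) gives $\|x_H\|\le B(\|T^Tx\|+C\|x_A\|)$. □

Let $\lambda_1,\dots,\lambda_g$ be the eigenvalues of $W|_{\mathcal X}$ of modulus greater than $\gamma/2$, with multiplicity. As $W$ has rank $k$, we have $g\le k$. Let $\chi(t)=\prod_i(t-\lambda_i)$, which is a real polynomial.

**Claim A.4.** *For $x\in\mathcal X$, $\|\chi(W)x\|\le C\|\Phi^Tx\|$.*

*Proof.* Let $\mu_1,\dots,\mu_{2k-g}$ be the other eigenvalues of $W|_{\mathcal X}$. Put $x_0=\chi(W)x$ and $x_i=(W-\mu_iI)x_{i-1}$. By Cayley–Hamilton, $x_{2k-g}=0$. Since $|\mu_i|\le\gamma/2$, Claim A.3 gives

$$\tfrac\gamma2\|x_{i-1}\|\le\|x_i\|+\|T^Tx_{i-1}\| .$$

The vector $x_{i-1}$ is obtained from $x$ by a polynomial in $W$ of degree less than $2k$ with bounded coefficients. Hence $\|T^Tx_{i-1}\|\le C\|\Phi^Tx\|$. Induct backwards on $i$. □

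**Claim A.5 (filters).** *For all $\eta>0$ and $J\ge2$ there are real polynomials $Q_1,\dots,Q_J$ with $Q_j(0)=1$, and a number $K>0$, all depending only on $k,B,\eta,J$, with the following property. For every $(k,B)$-regular model, all but at most $k$ indices $j$ satisfy*

$$\|Q_j(W)x\|\le\eta\|x\|+K\|\Phi^Tx\|\qquad\text{for all }x\in\mathcal X. \tag{2}$$

*Proof.* Take $J$ disjoint open sectors at the origin, each of angle $2\pi/J$. Let $\Omega_j$ be the annulus $\gamma/2\le|t|\le kB^2$ with the $j$-th sector removed.

Runge's theorem [16, Theorem 13.7] states that a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Apply it on $\Omega_j\cup\{0\}$ to the function that is $0$ near $\Omega_j$ and $1$ near the origin. After normalizing, we obtain a polynomial $P_j$ with $P_j(0)=1$ and $|P_j|\le1/2$ on $\Omega_j$.

All but at most $k$ sectors contain no $\lambda_i$. Fix such a $j$ and put $\varphi(t)=\prod_i(t-P_j(\lambda_i))$. Its roots have modulus at most $1/2$. Divide $t^m$ by $\varphi$, writing $t^m=U(t)\varphi(t)+V(t)$ with $\deg V<g$. The remainder is

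$$V(t)=\frac1{2\pi i}\oint_{|\zeta|=3/4}\frac{\varphi(\zeta)-\varphi(t)}{\zeta-t}\,\frac{\zeta^m}{\varphi(\zeta)}\,d\zeta .$$

On the contour $|\varphi|\ge4^{-k}$, so the coefficients of $V$ are $O_k((3/4)^m)$. We can therefore choose $m=m(k,B,\eta,J)$ so that $\|V(P_j(W))\|\le\eta$.

Next, $P_j(t)-P_j(\lambda_i)$ is divisible by $t-\lambda_i$, so $\varphi(P_j(t))$ is divisible by $\chi(t)$. Consequently

$$P_j(W)^m=V(P_j(W))+U_1(W)\chi(W),$$

where the degree and coefficients of $U_1$ are bounded in terms of $k,B,\eta,J$. Claim A.4 now gives (2) for $P_j^m$. Let $Q_j$ have as coefficients the real parts of those of $P_j^m$. Since $W$ and $x$ are real, (2) is preserved. □

**Claim A.6.** *There is $\gamma'=\gamma'(k,B)>0$ such that $\|\Psi^Tx\|\ge\gamma'\|x\|$ for all $x\in\mathcal X$.*

*Proof.* Let $\mathcal H$ be the column space of $H$. It contains the range of $W$, so $\chi(W)x-\chi(0)x\in\mathcal H$. Since $|\chi(0)|\ge(\gamma/2)^k$, Claim A.4 gives

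$$\operatorname{dist}(x,\mathcal H)\le C\|\Phi^Tx\|\qquad(x\in\mathcal X). \tag{3}$$

Now $W^Tx=Ax_H/\sqrt n$, and by (R2) its distance from $\mathcal H$ is at least $\|x_H\|/B$. Applying (3) to $W^Tx$ gives $\|x_H\|\le C\|\Phi^TW^Tx\|$. The projection of $x$ onto $\mathcal H$ has norm at most $B\|x_H\|$. Adding (3), we get $\|x\|\le C(\|\Phi^Tx\|+\|\Phi^TW^Tx\|)$. □

### A.3. Proof of Theorem 3.1(a)

We may assume $\delta<1$. Apply Claim A.5 with $J=\lceil2k/\delta\rceil$ and $\eta=\varepsilon/(4\sqrt kB^2)$, and put $\tau=(\eta/K)^2$. The chosen $j$ satisfies (2) with probability at least $1-\delta/2$. Fix such a $j$.

We first analyze exact data. Let $z=(G+\tau I)^{-1}(q,0,\dots,0)$ and $c_{ab}=\alpha_az_b$, so that $x(c)=Q_j(W)\Phi z$. Since $\Phi^Tx^*=(q,0,\dots,0)$, the vector $y=\Phi z-x^*\in\mathcal X$ equals $-\tau(\Phi\Phi^T+\tau I)^{-1}x^*$. Thus

$$\|y\|\le\|x^*\|,\qquad\|\Phi^Ty\|\le\max_{t\ge0}\frac{\tau t}{t^2+\tau}\,\|x^*\|\le\sqrt\tau\,\|x^*\| .$$

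Because $Wx^*=0$ and $Q_j(0)=1$, we have $x(c)-x^*=Q_j(W)y$. By (2) this has norm at most $2\eta B\|v\|$. As $\|H\|\le\sqrt{nk}\,B$,

$$\|H^Tx(c)/\sqrt n-v\|\le\varepsilon\|v\|/2 .$$

We now turn to the actual data. The blocks of $G$ are $T^TW^a(W^T)^bT$, and projection onto the positive semidefinite cone does not increase the distance to $G$. Claim A.1 therefore gives $\mathbf E\|\widehat G-G\|_F\le C(n\rho^2)^{-1/2}$. Also

$$\|\widehat z\|\le\|\widehat q\|/\tau,\qquad\|\widehat z-z\|\le\|\widehat G-G\|\,\|q\|/\tau^2+\|\widehat q-q\|/\tau .$$

The query is independent of the crawl, so Claim A.2(ii) and (1) give

$$\mathbf E\|H^T\operatorname{hub}(\widehat c)-H^Tx(c)/\sqrt n\|\le C\big((n\rho^2)^{-1/2}+\|q\|_1^{-1/2}\big)\|v\| .$$

Take $\rho=C_1/\sqrt n$, with $C_1$ and $\|q\|_1$ sufficiently large. By Markov's inequality, this difference exceeds $\varepsilon\|v\|/2$ with probability at most $\delta/4$. By Claim A.2(i), the crawl is stopped with probability at most $\delta/4$. □

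### A.4. Proof of Theorem 3.2(a)

Let $r=r(k,B)$ be an upper bound on $\|D\|_F$, and put $\nu=(\gamma\gamma')^2/2$. Define

$$\Gamma=D^TD+E=\Psi^T(TT^T+W^TW)\Psi .$$

By Claim A.6, $\Psi$ has column space $\mathcal X$ and its nonzero singular values are at least $\gamma'$. By Claim A.3, $\Gamma$ has the same kernel as $\Psi$ and its nonzero eigenvalues are at least $\nu$. So $\psi(\Gamma)$ is the pseudo-inverse of $\Gamma$.

Write $x^*=\Psi c=x(c)$ with $c\perp\ker\Psi$. Then $\Gamma c=D^Tq$, and hence $c=\psi(\Gamma)D^Tq$.

The words in $D$ have at most two sources. Those in $E$ have the form $W^b(W^T)^{a+1}W^{a'+1}(W^T)^{b'}$ and have at most three. By Claim A.1,

$$\mathbf E\big(\|\widehat D-D\|_F+\|\widehat E-E\|_F\big)\le C(n\rho^3)^{-1/2}=Cn/N^{3/2}.$$

The function $\psi$ is bounded by $1/\nu$ and is $\nu^{-2}$-Lipschitz. For symmetric matrices $X,Y$ with orthonormal eigenpairs $(s_i,f_i)$ and $(t_j,g_j)$,

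$$\|\psi(X)-\psi(Y)\|_F^2=\sum_{i,j}(\psi(s_i)-\psi(t_j))^2\langle f_i,g_j\rangle^2\le\nu^{-4}\|X-Y\|_F^2 .$$

Since $\|\widehat D\|_F\le r$, it follows that $\|\widehat c\|\le C\|\widehat q\|$ and

$$\|\widehat c-c\|\le C\big(\|\widehat D-D\|_F+\|\widehat E-E\|_F\big)\|q\|+C\|\widehat q-q\| .$$

Claim A.2(ii) and (1) give the error bound. Stopping the crawl adds at most $C/N\le Cn/N^{3/2}$.

Finally, $\|u\|_1\le C\|\widehat q\|\cdot\frac1n\sum_w\sum_{p,p'}\widehat w[p,p']\,\|\widehat S_{p'}\|$, where $w$ ranges over the words in $\operatorname{hub}(\widehat c)$. The query, links and text are independent, so the expectation is at most $C\|v\|$. □

## B. Appendix: Proof of the Lower Bounds

One family of models serves for both bounds. We construct it, describe what a short crawl reveals, and show that no hub built from that information can be correct on average. Notation is local to this appendix.

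### B.1. The Hard Models

Let $R$ be the rotation of the plane by an angle $\phi$. For $\sigma=\pm1$, let $\Delta=\operatorname{diag}(2,1)$ if $\sigma=1$ and $\Delta=\operatorname{diag}(1,2)$ otherwise. The parameter of the model is $\omega=(\phi,\sigma)$. Put

$$L=\Delta R\Delta^{-1},\qquad\theta=10^{-4},\qquad\mathbf i=(1,0)^T,\qquad\mathbf 1=(1,1)^T .$$

Each page has a *public type* $(x,y)\in\{\pm1\}\times\{\pm1\}^2$ and a *hidden type* $(\kappa,e)\in\{\pm1\}^2\times\{\pm1\}^2$. The pages form $m=n/128$ *blocks*, each containing 16 pages of each of the 8 public types. The crawler knows the blocks and the public types. Within each such group of 16 pages, the 16 hidden types are assigned by an independent, uniformly random bijection.

The hidden types of different blocks are independent. Within a block they have two properties.

- **(S1)** Their law is unchanged by negating all the $\kappa$'s, and also by negating all the $e$'s.
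- **(S2)** For any two pages $p,p'$, the matrices $\mathbf E[\kappa_p\kappa_{p'}^T]$ and $\mathbf E[e_pe_{p'}^T]$ are multiples of $I$. The multiple is $1$, $-1/15$ or $0$.

We first describe the model in signed coordinates. The hub and authority topics of a page are the following vectors in $\mathbb R^4$:

$$h=(1,\ x,\ \kappa),\qquad a=\big(d+\theta(e_1+y_1),\ \ \theta(e_2+y_2),\ \ \theta(L\kappa+\Delta e)\big).$$

There are four terms. With the last two columns written together,

$$S_H=\begin{pmatrix}1&0&0\\3&1&0\\1&0&\theta\,\mathbf i^TR\Delta^{-1}\\1&0&\theta\,\mathbf 1^TR\Delta^{-1}\end{pmatrix},\qquad S_A=\begin{pmatrix}0&0&0\\0&0&0\\1&0&-\mathbf i^T\Delta^{-1}\\1&1&-\mathbf 1^T\Delta^{-1}\end{pmatrix}.$$

The topic is $v=\lambda(1,0,v_\kappa)$, where $v_\kappa=\Delta R^{-1}\mathbf i$ and $\lambda>0$ sets the query length. Note that $1\le\|v_\kappa\|\le2$. Direct multiplication gives

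$$S_Hh+S_Aa=\big(1,\ 3+x,\ 1+d+\theta y_1,\ 1+d+\theta(y_1+y_2)\big),\qquad q=\lambda(1,\,3,\,1+\theta,\,1+\theta).$$

Thus the laws of the text and the query depend neither on $\omega$ nor on the hidden types.

**Claim B.1.** *After a fixed change of basis, every such model is nonnegative and $(4,B)$-regular with $B=B(d)$. In that basis every $u$ satisfies*

$$\operatorname{err}(u)\ge\|Z-v_\kappa\|/\sqrt{13},\qquad\text{where }Z=\lambda^{-1}\textstyle\sum_pu_p\kappa_p .$$

*Proof.* Let $O$ be a $4\times4$ Hadamard matrix whose first column is all ones, and let $P=O\operatorname{diag}(1,\frac13,\frac13,\frac13)$. Then $P^{-T}=\frac14O\operatorname{diag}(1,3,3,3)$. Apply $P$ to $h$, to $v$ and to the rows of $S_A$. Apply $P^{-T}$ to $a$ and to the rows of $S_H$. This preserves $W$, $S$ and $q$.

For $z=(z_0,z')\in\mathbb R\times\mathbb R^3$, we have $Pz\ge0$ if $\|z'\|_1\le3z_0$, and $P^{-T}z\ge0$ if $\|z'\|_1\le z_0/3$. The first condition holds for $h$, $v$ and the rows of $S_A$. The second holds for the rows of $S_H$. It also holds for $a$, since $\|a'\|_1\le9\theta$ and $a_0\ge1-2\theta$.

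Condition (R1) is clear, and $S_H$ has a uniformly bounded inverse. Every block contains each type once, so the eight functions $1,x,y_1,y_2,\kappa_1,\kappa_2,e_1,e_2$ are orthonormal under the uniform measure on pages. They can be recovered from $(h,a)$ by a linear map bounded in terms of $d$. This gives (R2).

Finally, $\|Pv\|\le\frac23\sqrt{13}\,\lambda$, and the least singular value of $P$ is $\frac23$. □

In signed coordinates $A^TH/n=\operatorname{diag}(d,0,\theta L)$. The nonzero eigenvalues of $W$ are therefore $d$ and $\theta e^{\pm i\phi}$.

### B.2. What a Crawler Sees

Write $nW[p,p']=(d-\frac1{256})+K(p,p')$. With primes denoting the type of $p'$,

$$K(p,p')=\underbrace{\tfrac1{256}+\theta(y_1'+xy_2')}_{0}+\underbrace{\theta\,(1,x)\,e'}_{1}+\underbrace{\theta\,\kappa^T\Delta e'}_{2}+\underbrace{\theta\,\kappa^TL\kappa'}_{3}. \tag{4}$$

We have $K\ge\frac1{256}-11\theta>0$. The sum of $K(p,\cdot)$ over any block is exactly $1/2$, so every page has expected out-degree $d$.

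Split the links into independent Poisson parts: uniform links of rate $(d-\frac1{256})/n$, and *core links* of rate $K/n$. The crawler can generate the uniform links, the text and the query by itself. We treat them as part of its random coins, and we fix the coins.

We also strengthen the crawler. A *call* on a block reveals all core links leaving that block, and recursively all core links leaving every block so reached. A crawler with $N$ fetches can be simulated with at most $N$ calls, each on a block not seen before. The *transcript* records everything revealed, and $u$ is a function of it.

Each page emits core links at the same total rate. So, given $\omega$ and the hidden types, the probability of a transcript is proportional to

$$\mathcal L=\prod_{\text{revealed core links }p\to p'}K(p,p'),$$

and the factor of proportionality depends on neither. Adaptivity does not affect this, since each call is determined by the earlier part of the transcript.

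A revealed link is a *collision* if it enters a block seen earlier. It *involves* the current call and the call in which that block was first seen. A transcript is *good* if every collision involves two different calls and no call is involved in two collisions.

In a good transcript the links form a forest on the blocks. Each component has at most one block with two entering links, which we call a *junction*. Every other block has at most one entering link.

**Claim B.2.** *With at most $N$ calls, a collision occurs with probability $O(N^2/n)$. The transcript fails to be good with probability $O(N/n+N^3/n^2)$. The implied constants are absolute.*

*Proof.* Whatever the past and the hidden types, a newly explored block emits a Poisson$(1/2)$ number of core links, with independent uniform target blocks. We can thus generate the exploration from $N$ independent Galton–Watson trees with Poisson$(1/2)$ offspring. Each non-root node receives a uniform target, and the subtree below a collision is discarded. The tree sizes $Y_1,\dots,Y_N$ have bounded second moments.

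Condition on the trees. Given the past, a specified node collides with a specified earlier node with probability at most $1/m$. Distinct collisions have distinct later nodes. Union bounds give $(\sum_tY_t)^2/m$ for the first event, and

$$\frac1m\sum_tY_t^2+\frac1{m^2}\sum_tY_t^2\Big(\sum_{t'\ne t}Y_{t'}\Big)^2$$

for the second. Take expectations. □

**Claim B.3.** *The probability of a good transcript does not depend on $\omega$. Moreover, for each good transcript and each page $p$ there are integers $b,b'\ge0$ and a vector $c_p\in\mathbb R^2$, none depending on $\omega$, such that*

$$\mathbf E[\kappa_p\mid\text{transcript},\omega]=\Delta^{-1}R^{-b}\Delta^2R^{b'}c_p .$$

*Proof.* We compute $\mathbf E\mathcal L$ and $\mathbf E[\kappa_p\mathcal L]$ over the hidden types. Expand the product by labelling each link with one of the four summands in (4). By (S1), a term vanishes unless every block contributes an even number of $\kappa$'s and an even number of $e$'s.

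A block contributes an $e$ only through an entering link. So labels 1 and 2 occur only on the links entering a junction, and then on both of them. Delete the links labelled 1 or 2, and call the resulting components *pieces*. Each piece contains the tail of at most one deleted link. A link labelled 3 contributes two $\kappa$'s to its piece, and a link labelled 2 contributes one to the piece of its tail.

Consider $\mathbf E\mathcal L$. Parity within each piece excludes label 2. The links labelled 3 then form a subforest with all degrees even, which must be empty. Only labels 0 and 1 remain, and they do not involve $\omega$. This proves the first assertion.

Now consider $\mathbf E[\kappa_p\mathcal L]$. Parity forces exactly one link to have label 2, with its tail in the piece of $p$. The transcript allows at most one choice of this link, and if there is none we take $c_p=0$. The other link entering the same junction has label 1. The links labelled 3 must form the unique path from the block of $p$ to the block of that tail.

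No block in this piece has two entering links. The path therefore takes some number $b$ of steps against the links, followed by some number $b'$ of steps along them. Each block on it contributes exactly two $\kappa$'s and no $e$. The junction contributes two $e$'s and no $\kappa$. By (S2), the expectation is $(L^T)^bL^{b'}\Delta$ times a vector that does not depend on $\omega$.

Divide by $\mathbf E\mathcal L$, and note that $(L^T)^bL^{b'}\Delta=\Delta^{-1}R^{-b}\Delta^2R^{b'}$. □

Claims B.2 and B.3 justify the statement in Section 1.1. The view of a crawler with $o(n^{2/3})$ fetches is asymptotically independent of $\phi$, and hence of the eigenvalues $\theta e^{\pm i\phi}$.

### B.3. Proof of Theorem 3.1(b)

Fix any $\omega$ and a transcript without collisions. Each block has at most one entering link, so its $e$'s appear in at most one factor of $\mathcal L$. Given all the $\kappa$'s, the $e$'s of different blocks are independent and have mean zero. Averaging over them removes summands 1 and 2 from every factor.

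What remains is unchanged when all the $\kappa$'s are negated, and so is their prior law. Hence $Z$ is symmetric given the transcript. Since $\|v_\kappa\|\ge1$, we have $\|Z-v_\kappa\|\ge1$ with conditional probability at least $1/2$. By Claims B.1 and B.2,

$$\Pr[\operatorname{err}(u)<1/5]\le\tfrac12+O(N^2/n)\le\tfrac35$$

when $N\le c_0\sqrt n$ and $c_0$ is small enough. This is an average over assignments of hidden types, so it holds for some fixed assignment. □

### B.4. Proof of Theorem 3.2(b)

Choose $\phi$ uniformly in $[0,2\pi)$ and $\sigma$ uniformly in $\{\pm1\}$, independently. By Claim B.3, $\omega$ keeps this law when we condition on a good transcript. Fix such a transcript, and with it $u$.

We test the error against the matrix $\Lambda=\sigma R^{-1}\Delta$, which has norm 2. Let $\Sigma=\operatorname{diag}(1,-1)$. Then

$$\Delta^2=\tfrac52I+\tfrac32\sigma\Sigma,\qquad\Sigma R=R^{-1}\Sigma .$$

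Use Claim B.3 and average first over $\sigma$, then over $\phi$. For every page $p$,

$$\mathbf E[\Lambda\kappa_p\mid\text{transcript}]=\mathbf E\big[\sigma R^{-1-b}\Delta^2R^{b'}\big]c_p=\tfrac32\,\mathbf E\big[R^{-(1+b+b')}\big]\Sigma c_p=0,$$

because $1+b+b'\ge1$. Therefore $\mathbf E[\Lambda Z\mid\text{transcript}]=0$, whatever weights the crawler chooses. The correct topic, on the other hand, has

$$\mathbf E[\Lambda v_\kappa]=\mathbf E\big[\sigma R^{-1}\Delta^2R^{-1}\big]\mathbf i=\tfrac32\,\mathbf E\big[R^{-1}\Sigma R^{-1}\big]\mathbf i=\tfrac32\,\mathbf i .$$

It follows that $\mathbf E[\,\|Z-v_\kappa\|\mid\text{transcript}]\ge3/4$.

If $N\le c_0n^{2/3}$ and $c_0$ is small enough, Claim B.2 shows that the transcript is good with probability at least $0.97$. By Claim B.1,

$$\mathbf E\operatorname{err}(u)\ge0.97\cdot\frac{3}{4\sqrt{13}}>\frac15 .$$

Some fixed $\omega$ and some fixed assignment of hidden types therefore give expected error at least $1/5$. □
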